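\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
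\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stationary HJB systems beyond integrable smoothing:\\ an $h$-principle and a two-player Markov folk theorem\\ in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the systems of Hamilton--Jacobi--Bellman (HJB) equations that describe feedback equilibria of discounted stochastic games in a Hilbert space. The dynamics are linear, with a bounded semigroup and additive noise, the actions are scalar, and the state costs are smooth and Lipschitz. If the actions are bounded and the transition semigroup smooths in the control directions at a rate $t^{-\gamma}$ with $\gamma<1$, there is exactly one solution for large discount. We show that the system can instead be flexible, for every discount, when the latest actions can be read off the present state. This property holds for Dirichlet boundary control of the heat equation, even with space-time white noise, for age-structured equations, and for pointwise delay in the control. Under this property, take two players with unconstrained actions and quadratic action costs, and a pair of smooth test functions whose cross derivatives are bounded away from zero. We prove that this pair is a uniform limit of values of exact Markov perfect equilibria if and only if it is pointwise feasible. For linear state costs with nonzero externalities, equilibria therefore approach every attainable cost vector. A local version holds for $N$ players under a nondegeneracy condition. In a Neumann boundary control game, uniqueness for large discount is lost exactly at $\gamma=1$.
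\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the system of stationary HJB equations
\begin{equation}\label{eq:intro}
\lambda v_i-\cA v_i=\ell_i+F_i(\nabla^Bv),\qquad i=1,\dots,N,
\end{equation}
of an infinite horizon stochastic game in a Hilbert space. Here $\cA$ generates an Ornstein--Uhlenbeck semigroup $P_t$, and $\nabla^B$ is the gradient in the control directions. Solutions regular enough to define feedbacks are usually found by a contraction argument \cite[Ch.~4]{FGS}, based on the estimate
\begin{equation}\label{eq:smoothing}
\|\nabla^BP_t\phi\|_\infty\le C\,(t^{-\gamma}\vee1)\,\|\phi\|_\infty,\qquad\gamma<1 .
\end{equation}
For Dirichlet boundary control, delay in the control and age structure, \eqref{eq:smoothing} fails on general bounded functions. Gozzi and Masiero \cite{GM} therefore required it only on a class of ``lifted'' functions. For $N=1$, Bolli and Gozzi \cite{BG} deduced existence and uniqueness for \eqref{eq:intro} in that class when $\lambda$ is large. Bolli and Fuchs \cite{BF} reached every $\lambda>0$, and pointed out that their concavity assumption excludes games.

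The contraction argument itself works equally well for systems. This leaves the question whether $\gamma<1$ is a limitation of the method or a property of the equations. We show that for systems it is a property of the equations. Beyond it, \eqref{eq:intro} can behave like the isometric embedding problem in the theorem of Nash \cite{Nash} and Kuiper \cite{Kuiper}: exact solutions are uniformly dense in a set described by an inequality. Our main assumption, Hypothesis \ref{hyp:read}, says that the latest action of each player can be recovered from the present state. In the setting of Hypothesis \ref{hyp:data} we obtain the following.
\begin{itemize}
\item \emph{A Markov folk theorem} (Theorem \ref{thm:folk}). Assume Hypothesis \ref{hyp:read}, and take two players with unconstrained actions and quadratic action costs. Consider a smooth test profile (Definition \ref{def:test}) for which the influence of each player on the other is bounded away from zero. If it is a uniform limit of costs of arbitrary admissible feedbacks, then it is a uniform limit of costs of exact Markov perfect equilibria. The discount $\lambda>0$ is arbitrary, and the closed loop equations are well posed pathwise.
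\item \emph{A local $h$-principle for $N$ players} (Theorem \ref{thm:N}). Under Hypothesis \ref{hyp:read} and a nondegeneracy condition, every test profile with small residual is a uniform limit of exact solutions. Bounded action sets are allowed here.
\item \emph{The threshold} (Theorem \ref{thm:dichotomy}). For diagonal strong Feller systems, solutions with a given gradient bound are unique for large $\lambda$ if constant actions lead to equivalent invariant measures. If instead each player can make these measures singular, and the players act on separate modes, then Hypothesis \ref{hyp:read} holds. In a Neumann boundary control game the transition occurs exactly at $\gamma=1$ (Proposition \ref{prop:neumann}).
\end{itemize}
Hypothesis \ref{hyp:read} holds in all three classes of models mentioned above. In particular, space-time white noise does not select an equilibrium in Dirichlet boundary control games.

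\medskip

Continua of feedback equilibria are classical in \emph{deterministic} games with a one-dimensional state \cite{TM,DL}. Bressan and Shen \cite{BS} traced the ill-posedness of first order Nash systems to their complex characteristics, and the same algebraic feature drives our construction. In finite dimensions, nondegenerate noise makes the system uniformly elliptic \cite{BeFr}. Folk theorems for stochastic games, such as \cite{BCR,PW,BernardFrei}, use strategies that depend on the history. The idea that the last action can serve as a memory is known for repeated games \cite{BCS}. In infinite dimensions, explicit Markov equilibria of a pollution game with linear state costs were found in \cite{BFFG}. We know of no earlier flexibility result for second order Nash systems with a strong Feller linear part. The scheme of successive corrections at ever finer scales is due to Nash \cite{Nash}; see \cite{DLS} for its use in evolution equations. Our corrections live at ever shorter \emph{time} scales of the trajectory $t\mapsto e^{tA}x$, a point of view suggested by the lifting of \cite{GM,BG}.

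\medskip

The paper is organized in the following way.
\begin{itemize}
\item Section \ref{sec:setting} describes the game and its HJB system.
\item Section \ref{sec:correctors} introduces the main hypothesis and constructs the correctors.
\item Section \ref{sec:solution} solves the HJB system by iteration.
\item Section \ref{sec:verification} contains the verification theorem and the folk theorem.
\item Section \ref{sec:threshold} gives the uniqueness results on the other side of the threshold.
\item Sections \ref{sec:heat} and \ref{sec:age} treat boundary control, age structure and delay.
\end{itemize}

\section{Abstract Formulation of the Game}\label{sec:setting}

There are $N\ge2$ players. The state equation is
\begin{equation}\label{eq:state}
dX(t)=\bigl(AX(t)+Bu(t)\bigr)\,dt+G\,dW(t),\qquad X(0)=x\in H .
\end{equation}
For a fixed $\lambda>0$, player $i$ chooses the component $u_i$ in order to minimize
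\[
J_i(x;u)=\E\int_0^\infty e^{-\lambda t}\bigl[\ell_i(X(t))+c_i(u_i(t))\bigr]\,dt .
\]
The next hypothesis is in force throughout the paper.

\begin{hypothesis}\label{hyp:data}
\begin{itemize}
\item[]
\item[(i)] $H$ and $\Xi$ are real separable Hilbert spaces, and $A$ generates a strongly continuous semigroup on $H$ with $\|e^{tA}\|\le M$ for all $t\ge0$.
\item[(ii)] $Bu=\sum_{j=1}^Nu_jb_j$ with $b_j\in H$. The operator $G:\Xi\to H$ is Hilbert--Schmidt, and $W$ is a cylindrical Wiener process in $\Xi$.
\item[(iii)] Each $\ell_i:H\to\R$ is smooth, with bounded derivatives of every order $\ge1$.
\item[(iv)] Each $c_i$ is continuous and strongly convex on a closed interval $U_i\subseteq\R$.
\end{itemize}
\end{hypothesis}

\begin{remark}
Our $H$ plays the role of the extended space $\overline H$ of \cite{BG}. In the examples it is a negative Sobolev space, so boundary control and white noise are covered by (ii).
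\end{remark}

A control is \emph{admissible} if it is progressively measurable, $u_i(t)\in U_i$, and $\E\int_0^\infty e^{-\lambda t}|u(t)|^2dt<\infty$. The state is then the continuous process $X(t)=e^{tA}x+I_tu+W_A(t)$, where
\[
I_tu=\int_0^te^{(t-s)A}Bu(s)\,ds,\qquad W_A(t)=\int_0^te^{(t-s)A}G\,dW(s).
\]
We write $Q_t$ for the covariance of $W_A(t)$, $H_R$ for the closed ball of radius $R$ about $0$, and $e_1,\dots,e_N$ for the canonical basis of $\R^N$.

\begin{definition}\label{def:feedback}
A bounded continuous map $\varphi$ on $H$ is \emph{input-Lipschitz} if for all $R,\eps>0$ there is $\tau>0$ such that
\[
|\varphi(x+I_tu)-\varphi(x)|\le\eps\|u\|_\infty
\]
whenever $t\le\tau$, $u\in L^\infty(0,t;\R^N)$ and $x,\,x+I_tu\in H_R$. An \emph{admissible feedback} of player $i$ is an input-Lipschitz map $H\to U_i$.
\end{definition}

Bounded Lipschitz maps are input-Lipschitz. Suppose that some players use admissible feedbacks and the others use admissible controls. Then \eqref{eq:state} has a pathwise unique solution. Indeed, fix a path of the noise and of the given controls. Since feedbacks are bounded, all candidate trajectories stay in one ball on $[0,T]$. The equation for the remaining controls is then a contraction in $L^\infty$ on successive intervals of a fixed length. The solution is adapted, and it is a Markov process if all players use feedbacks.

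\begin{definition}
A profile $\varphi=(\varphi_1,\dots,\varphi_N)$ of admissible feedbacks has \emph{value} $x\mapsto J(x;\varphi)\in\R^N$. It is a \emph{Markov perfect equilibrium} if, for every $x$ and $i$, no admissible control gives player $i$ a cost smaller than $J_i(x;\varphi)$ while the other players keep their feedbacks.
\end{definition}

As usual in differential games, feedbacks may depend on the whole present state. We do not impose the payoff-relevance refinement of \cite{MT}.

For $q\in\R^{N\times N}$ and $p\in\R$ define
\[
\cH_i(q;u)=c_i(u_i)+\sum_jq_{ij}u_j,\qquad h_i(p)=\min_{u\in U_i}\{pu+c_i(u)\}.
\]
The minimum is attained only at $h_i'(p)$, and $h_i'$ is Lipschitz. Put
\[
\hat u_j(q)=h_j'(q_{jj}),\qquad F_i(q)=\cH_i(q;\hat u(q))=h_i(q_{ii})+\sum_{j\ne i}q_{ij}h_j'(q_{jj}).
\]
Let $P_t\phi(x)=\E\,\phi(e^{tA}x+W_A(t))$ and $R_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$. We denote by $\nabla_j$ the derivative along $b_j$, and by $\nabla^Bv$ the matrix with entries $q_{ij}=\nabla_jv_i$.

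\begin{definition}
A continuous $v:H\to\R^N$ is a \emph{mild solution} of \eqref{eq:intro} if $\nabla^Bv$ exists, is bounded and continuous, and $v=R_\lambda[\ell+F(\nabla^Bv)]$.
\end{definition}

\section{Readable Actions and Correctors}\label{sec:correctors}

\subsection{Test profiles}

For smooth $\phi$ and $x\in D(A)$ let
\[
\cA=\cL+\cT,\qquad\cL\phi(x)=\la\nabla\phi(x),Ax\ra,\qquad\cT\phi=\tfrac12\operatorname{Tr}(GG^*\nabla^2\phi).
\]
We use three algebras $\cD\subset\cD_0\subset\cE$ of functions in $C_b^\infty(H)$:
\begin{align*}
\cE&=\{\phi:\ \|\phi\circ e^{tA}-\phi\|_\infty\to0\text{ as }t\to0\},\\
\cD_0&=\{\phi:\ \cL\phi\text{ extends to an element of }C_b^\infty(H)\},\qquad
\cD=\{\phi\in\cD_0:\ \cL\phi\in\cE\}.
\end{align*}
Vector valued functions belong to these classes if their components do. For $\phi\in C_b^\infty(H)$, the time average $\phi^\tau=\tau^{-1}\int_0^\tau\phi\circ e^{sA}ds$ satisfies $\cL\phi^\tau=(\phi\circ e^{\tau A}-\phi)/\tau$. Hence $\phi^\tau\in\cD_0$, and $\phi^\tau\in\cD$ if $\phi\in\cE$. In particular every $\phi\in C_b^\infty(H)$ is a bounded pointwise limit of elements of $\cE$.

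\begin{definition}\label{def:test}
A \emph{test profile} is a map $v=R_\lambda[\ell+\rho]:H\to\R^N$ with $\rho\in\cE$. Its \emph{jet} is $\zeta=(\rho,q)$, where $q=\nabla^Bv$, and its \emph{residual} is $\rho-F(q)$.
\end{definition}

\begin{lemma}\label{lem:calculus}
\begin{itemize}
\item[]
\item[(i)] $\cE$ is stable under directional derivatives, under $\cT$, and under composition with smooth functions. If $\phi\in\cE$, then $\phi^\tau\to\phi$ in $C_b^1$ as $\tau\to0$.
\item[(ii)] If $\phi\in\cD_0$ and $\mathcal S$ is one of $\nabla^B$, $G^*\nabla$, $\cA$, then $\mathcal S\phi^\tau-(\mathcal S\phi)^\tau\to0$ in $C_b^1$.
\item[(iii)] The jet of a test profile belongs to $\cE$.
\item[(iv)] If $v$ is a test profile with jet $(\rho,q)$ and $w\in\cD$, then $v+w$ is a test profile with jet $(\rho+\lambda w-\cA w,\ q+\nabla^Bw)$.
\item[(v)] For a test profile $v$, an admissible control $u$ and $T\in(0,\infty]$,
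\begin{equation}\label{eq:dynkin}
v(x)=\E\int_0^Te^{-\lambda t}\bigl[\ell(X)+\rho(X)-q(X)u\bigr]dt+e^{-\lambda T}\E\,v(X(T)),
\end{equation}
where the last term is absent if $T=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Stability under composition is clear. Apply Landau's inequality $\|\nabla\psi\|_\infty^2\le C\|\psi\|_\infty\|\nabla^2\psi\|_\infty$ to $\psi=\phi\circ e^{tA}-\phi$. It gives $\phi\circ e^{tA}\to\phi$ in $C_b^1$, and so $\phi^\tau\to\phi$ in $C^1_b$. For $b\in H$ we have $(\nabla_b\phi)\circ e^{tA}=\nabla_b(\phi\circ e^{tA})+O(|e^{tA}b-b|)$, so $\nabla_b\phi\in\cE$. Finally, $\cT\phi$ is a series of second directional derivatives which converges in every $C_b^k$.

(ii) The operator $\cL$ commutes with averaging. Moreover, as $s\to0$, $e^{sA}B\to B$ in norm and $e^{sA}G\to G$ in Hilbert--Schmidt norm.

(iii) With $\phi=\ell_i+\rho_i$,
\begin{equation}\label{eq:q}
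q_{ij}(x)=\int_0^\infty e^{-\lambda t}\,\E\la\nabla\phi(e^{tA}x+W_A(t)),e^{tA}b_j\ra\,dt ,
\end{equation}
so $q_{ij}\in C_b^\infty(H)$. A shift of the time variable bounds $\|q_{ij}\circ e^{sA}-q_{ij}\|_\infty$ by
\[
Cs+C|e^{sA}b_j-b_j|+C\int_0^\infty e^{-\lambda t}\,\E|W_A(t+s)-W_A(t)|\,dt,
\]
which tends to $0$ with $s$.

(iv), (v) A test profile has bounded derivatives of every order $\ge1$. The quotient $(P_tv-v)/t$ tends pointwise to $\lambda v-\ell-\rho$. By Taylor's formula it also tends to $\cA v$ on $D(A)$. Hence $\lambda v-\cA v=\ell+\rho$ on $D(A)$. Let $\Pi_n=n(n-A)^{-1}$. The process $\Pi_nX$ is a $D(A)$-valued strong solution of \eqref{eq:state} with data $\Pi_nx,\Pi_nB,\Pi_nG$. Apply It\^o's formula to $e^{-\lambda t}v(\Pi_nX(t))$, substitute $\cL v=\lambda v-\ell-\rho-\cT v$, and let $n\to\infty$. This proves \eqref{eq:dynkin} for finite $T$. The case $T=\infty$ follows since $e^{-\lambda T}\E|X(T)|\to0$. The same argument with $u=0$ gives $w=R_\lambda[\lambda w-\cA w]$ for $w\in\cD$, and $\lambda w-\cA w\in\cE$ by (i).
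\end{proof}

\subsection{Correctors}

\begin{hypothesis}[Readable actions]\label{hyp:read}
For each $j$ there are vectors $\psi^{j,n}\in H$ and continuous functions $m^{j,n}:[0,1]\to[0,\infty)$ such that, with $\psi_t^{j,n}=e^{tA^*}\psi^{j,n}$, as $n\to\infty$:
\begin{itemize}
\item[(i)] $\int_0^1m^{j,n}(t)\,dt\to1$ and $\int_0^1|B^*\psi_t^{j,n}-m^{j,n}(t)e_j|\,dt\to0$;
\item[(ii)] $\int_0^1|G^*\psi_t^{j,n}|^2dt\to0$;
\item[(iii)] $|\psi_t^{j,n}|\to0$ for every $t>0$.
\end{itemize}
\end{hypothesis}

\begin{remark}
For a bounded continuous control and $t>0$, these conditions give $\la\psi^{j,n},X(t)\ra\to u_j(t)$ in probability. They exclude integrable smoothing, because $|B^*\psi_t|\le\|Q_t^{-1/2}e^{tA}B\|\,|Q_t^{1/2}\psi|$ and $|Q_t^{1/2}\psi|^2=\int_0^t|G^*\psi_s|^2ds$.
\end{remark}

To control the closed loop equation we measure derivatives only along reachable directions. Let
\[
\cR=\{I_tu:\ t\le1,\ \|u\|_\infty\le1\},\qquad\|\phi\|_*=\|\phi\|_\infty+\sup_{x\in H,\ d\in\cR}|\nabla\phi(x)d| .
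\]
This norm is submultiplicative and is dominated by the $C_b^1$ norm. Define the compact convex set
\[
\cX=\{\xi\in[-5,5]^4:\ \xi_1+\xi_4\ge\tfrac14\}.
\]
The next lemma produces uniformly small functions $f,g$ for which $(\cA+z\nabla_j)f+\sigma\nabla_jg$ has a definite sign and is of order one on a large ball.

\begin{lemma}\label{lem:corrector}
Assume Hypothesis \ref{hyp:read}. Fix triples $(j_l,z_l,\sigma_l)\in\{1,\dots,N\}\times\R\times(0,\infty)$, $l=1,\dots,L$. There is $C>0$ such that for all $\eps,R>0$ one can find $f_l,g_l\in\cD$, a function $\theta:H\to(0,1]$ and maps $\xi^l\in C_b^1(H;\R^4)$ with the following properties.
\begin{itemize}
\item[(a)] $\theta=1$ on $H_R$, $\xi^l(x)\in\theta(x)\cX$ for all $x\in H$, and $\|\xi^l\|_*\le C$.
\item[(b)] Omitting the index $l$, each of the functions
\begin{gather*}
f,\qquad G^*\nabla f,\qquad(\cA+z\nabla_j)f-\xi_1,\qquad\sigma\nabla^Bf-\xi_3e_j,\\
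g,\qquad G^*\nabla g,\qquad(\cA+z\nabla_j)g-\xi_2,\qquad\sigma\nabla^Bg-\xi_4e_j
\end{gather*}
has $\|\cdot\|_*$-norm at most $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and $T=\delta^2$. We write $o(1)$ for a function whose $\|\cdot\|_*$-norm tends to $0$ as $n\to\infty$ with $\delta$ fixed. Bounds $O(\cdot)$ refer to the same norm and hold for large $n$, with constants that depend only on the triples.

\emph{Step 1: an oscillatory integral.} Fix $l$ and drop the indices. Hypothesis \ref{hyp:read} gives $\sup_{t\ge T}|\psi_t|\to0$, and hence $\int_0^Tm\to1$. Put $\bar m(t)=\int_t^Tm$ and
\[
E_t(x)=\exp\Bigl(\frac{\ii}{\sigma}\bigl(\la\psi_t,x\ra-z\bar m(t)\bigr)-\bar m(t)\Bigr),\qquad
w=\int_0^TE_t\,dt,\qquad Y=\int_0^Tm(t)E_t\,dt .
\]
Then $|E_t|\le1$, $|Y|\le\int_0^Tme^{-\bar m}\le1$, and $|E_0|\le\frac12$ for large $n$. For $d\in\cR$, $t\le T$ and large $n$ we have $|\la\psi_t,d\ra|\le\int_0^2|B^*\psi_s|\,ds\le2$. Hence $E_t=O(1)$ uniformly in $t$, $Y=O(1)$ and $w=O(\delta^2)$.

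For $x\in D(A)$ we have $\partial_tE_t=\cL E_t+(1+\ii z/\sigma)m(t)E_t$. So $w\in\cD_0$ and
\[
\cL w=E_T-E_0-(1+\ii z/\sigma)Y .
\]
Parts (i) and (ii) of Hypothesis \ref{hyp:read} give $G^*\nabla w=o(1)$ and
\[
\sigma\nabla^Bw=\ii\int_0^TB^*\psi_t\,E_t\,dt=\ii Ye_j+o(1),\qquad
\cT w=-\frac1{2\sigma^2}\int_0^T|G^*\psi_t|^2E_t\,dt=o(1).
\]
Therefore $(\cA+z\nabla_j)w=Z+o(1)$, where $Z=E_T-E_0-Y$.

\emph{Step 2: a cutoff with the right sign.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac18]$ and to $1$ on $[\frac14,\infty)$. Define functions common to all $l$ by
\[
\omega=\chi\Bigl(\sum_l(1-\Re E_T^l)\Bigr),\qquad\Theta=\int_0^\infty e^{-t}\,\omega\circ e^{tA}\,dt,\qquad\theta=e^{-\Theta/\delta}.
\]
Since $\psi_T\to0$, all derivatives of positive order of $\omega,\Theta,\theta$ tend uniformly to $0$. For large $n$ we have $\omega=0$ on $H_{M^2R}$, hence $\theta=1$ on $H_{MR}$. From $\cL\Theta=\Theta-\omega$ and $0\le\theta\Theta\le\delta$ we get $\theta\in\cD_0$ and
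\[
\delta\cA\theta=\theta\omega+O(\delta)+o(1).
\]
In particular $w\,\cA\theta=O(\delta)$. Now set
\[
f=\theta(\Re w+2\delta),\qquad g=\theta\Im w,\qquad
\xi=\theta\,\bigl(\Re Z+2\omega,\ \Im Z,\ -\Im Y,\ \Re Y\bigr).
\]
By the product rule
\begin{equation}\label{eq:product}
\cA(\phi_1\phi_2)=\phi_1\cA\phi_2+\phi_2\cA\phi_1+\la G^*\nabla\phi_1,G^*\nabla\phi_2\ra ,
\end{equation}
all the functions listed in (b) are $O(\delta)+o(1)$. Moreover $\xi=O(1)$, $|\xi_k|\le5\theta$, and
\[
\xi_1+\xi_4=\theta\,(\Re E_T-\Re E_0+2\omega)\ge\theta/4,
\]
because at each point either $\Re E_T\ge\frac34$ or $\omega=1$. Choosing first $\delta$ small and then $n$ large, we obtain (a), and (b) with $\eps/2$.

\emph{Step 3: averaging.} So far $f,g\in\cD_0$. Replace $f,g,\theta,\xi$ by their averages $f^\tau,g^\tau,\theta^\tau,\xi^\tau$. Then $f^\tau,g^\tau\in\cD$ and $\theta^\tau=1$ on $H_R$. Also $\xi^\tau\in\theta^\tau\cX$ by convexity. Since $\sup_{d\in\cR}|e^{sA}d-d|\le M\|e^{sA}B-B\|\to0$, every $\phi\in C^1_b$ satisfies $\limsup_{\tau\to0}\|\phi^\tau\|_*\le\|\phi\|_*$. Together with Lemma \ref{lem:calculus}(ii), this gives (a) and (b) for small $\tau$.
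\end{proof}

\section{Solution of the HJB System}\label{sec:solution}

Hypothesis \ref{hyp:read} is assumed throughout this section. The following notion is modelled on the $\cK$-strong solutions of \cite{BG}.

\begin{definition}\label{def:strong}
A \emph{strong solution} is a mild solution $v$ such that $\nabla^Bv$ is input-Lipschitz, and such that $v$ is a uniform limit of test profiles whose jets are uniformly bounded and converge pointwise to $(F(\nabla^Bv),\nabla^Bv)$.
\end{definition}

\subsection{The iteration}

We reduce the construction of solutions to a problem in the finite dimensional space of jets $\zeta=(\rho,q)$. The data are the following.
\begin{itemize}
\item An open set $\cM\subset\R^{N\times N}$ on which $F$ is smooth, and a smooth field $S(q)$ of invertible matrices. The \emph{normalized residual} is $r=S(q)^{-1}(\rho-F(q))$.
\item A smooth $\Lambda:\R^N\to\R$ with $\Lambda(r)\ge\frac12|r|^2$, and equality near $0$. We put $\Phi(\zeta)=\Lambda(r(\zeta))$.
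\item A smooth $\Gamma:\cM\to\R$ and numbers $\bar\Gamma$ and $\bar\Phi>0$ such that $\{\Gamma\le\bar\Gamma\}$ is compact. Then $\cC=\{\Phi\le\bar\Phi,\ \Gamma\le\bar\Gamma\}$ is a compact set of jets.
\item Triples $(j_l,z_l,\sigma_l)$ and smooth fields $\Omega_l(\zeta)$ of skew-symmetric $N\times N$ matrices, $l=1,\dots,L$.
\end{itemize}
Let $\Phi_\rho,\Phi_{q_j}\in\R^N$ be the gradients of $\Phi$ with respect to $\rho$ and to the $j$-th column of $q$. For $\xi=(\xi^1,\dots,\xi^L)\in(\R^4)^L$ define
\[
\alpha_l=\Omega_l(\Phi_{q_{j_l}}+z_l\Phi_\rho),\qquad\beta_l=\sigma_l\Omega_l\Phi_\rho,\qquad
p_l=\frac{\xi_3^l\alpha_l+\xi_4^l\beta_l}{\sigma_l},
\]
\[
V(\zeta,\xi)=\sum_l\bigl(z_lp_l-\xi_1^l\alpha_l-\xi_2^l\beta_l,\ \ p_le_{j_l}^T\bigr).
\]
Up to small errors, $V$ is the change of the jet caused by the perturbation $\sum_l(\alpha_lf_l+\beta_lg_l)$. By skew-symmetry the terms containing $\xi_2$ and $\xi_3$ do not affect $\Phi$ to first order, and
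\begin{equation}\label{eq:bracket}
d\Phi\cdot V=-\sum_l(\xi_1^l+\xi_4^l)\,\la\Phi_\rho,\Omega_l\Phi_{q_{j_l}}\ra .
\end{equation}
This is where $N\ge2$ is needed: for a scalar equation every $\Omega_l$ vanishes.

\begin{proposition}\label{prop:iteration}
Suppose that, for some $c_0,C_0>0$,
\begin{equation}\label{eq:descent}
d\Phi\cdot V\le-c_0\Phi,\qquad|d\Gamma\cdot V|\le C_0\sqrt\Phi\qquad\text{on }\cC\times\cX^L .
\end{equation}
Put $\Psi=\Gamma+8C_0c_0^{-1}\sqrt\Phi$. Let $v_0$ be a test profile whose jet $\zeta_0$ takes values in $\R^N\times\cM$ and satisfies $\sup_H\Phi(\zeta_0)<\bar\Phi$ and $\sup_H\Psi(\zeta_0)<\bar\Gamma$. Then $v_0$ is a uniform limit on $H$ of strong solutions whose $B$-gradients take values in $\{\Gamma\le\bar\Gamma\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the step size.} Since $V$ is linear in $d\Phi$, we have $|V|\le C\sqrt\Phi$ on $\cC\times\cX^L$. By Taylor's formula there is $\kappa\in(0,1/c_0)$ such that, for $0\le t\le\kappa$, $\zeta\in\cC$ and $\xi\in\cX^L$,
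\begin{equation}\label{eq:step}
\sqrt{\Phi(\zeta+tV)}\le\bigl(1-\tfrac{c_0t}4\bigr)\sqrt{\Phi(\zeta)},\qquad
\Gamma(\zeta+tV)\le\Gamma(\zeta)+2C_0t\sqrt{\Phi(\zeta)} .
\end{equation}
Such a step increases neither $\Phi$ nor $\Psi$.

\emph{Step 2: one correction.} Let $(\eps_k)$ be a summable positive sequence. Suppose that $v_k$ is a test profile whose jet $\zeta_k$ takes values in $\cC$. By Lemma \ref{lem:calculus}, the maps $\alpha_l(\zeta_k)$ and $\beta_l(\zeta_k)$ belong to $\cE$, and can be approximated in $C_b^1$ by maps $\tilde\alpha_l,\tilde\beta_l\in\cD$. Apply Lemma \ref{lem:corrector} with $R=k+1$ to obtain $f_l,g_l$, $\theta_k$ and $\xi_{(k)}=(\xi^1,\dots,\xi^L)$. Set
\[
v_{k+1}=v_k+\kappa\sum_l(\tilde\alpha_lf_l+\tilde\beta_lg_l).
\]
By Lemma \ref{lem:calculus}(iv) this is a test profile. We compute its jet by \eqref{eq:product}. Every term in which a derivative falls on $\tilde\alpha_l$ or $\tilde\beta_l$, and the term containing $\lambda$, has one of the small factors $f_l,g_l,G^*\nabla f_l,G^*\nabla g_l$. Recall that the bound on $\|\xi_{(k)}\|_*$ does not depend on $\eps$ or $R$. We first choose the approximations $\tilde\alpha_l,\tilde\beta_l$ close enough, and then $\eps$ in Lemma \ref{lem:corrector} small enough. This gives
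\begin{equation}\label{eq:recursion}
\zeta_{k+1}=\zeta_k+\kappa V(\zeta_k,\xi_{(k)})+o_k,\qquad\|o_k\|_*\le\eps_k,\qquad\|v_{k+1}-v_k\|_\infty\le\eps_k .
\end{equation}
Since $V$ is linear in $\xi$, at each $x$ this is a step as in \eqref{eq:step} with $t=\kappa\theta_k(x)$, followed by an error of size $\eps_k$. The functions $\sqrt\Phi$ and $\Psi$ are Lipschitz near $\cC$. So, if $\sum\eps_k$ is small, the strict bounds on $\Phi$ and $\Psi$ persist for all $k$. Thus every $\zeta_k$ takes values in $\cC$, and the construction can be continued indefinitely.

\emph{Step 3: convergence.} The $v_k$ converge uniformly to some $v$ with $\|v-v_0\|_\infty\le\sum\eps_k$. Fix $R$. For $k\ge R$ we have $\theta_k=1$ on $H_R$, so there
\[
\sqrt{\Phi(\zeta_{k+1})}\le(1-c_0\kappa/4)\sqrt{\Phi(\zeta_k)}+C\eps_k .
\]
Write $r_k=r(\zeta_k)$. Then $a_k=\eps_k+\sup_{H_R}|r_k|$ is summable, and $|\zeta_{k+1}-\zeta_k|\le Ca_k$ on $H_R$. Hence $\zeta_k=(\rho_k,q_k)$ converges uniformly on balls to a continuous map $(\rho,q):H\to\cC$ with $\rho=F(q)$. It follows that $\nabla^Bv=q$, and $v=R_\lambda[\ell+F(q)]$ by dominated convergence.

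\emph{Step 4: $q$ is input-Lipschitz.} In the coordinates $(r,q)$, write the map $\zeta\mapsto\zeta+\kappa V(\zeta,\xi)$ as $(r,q,\xi)\mapsto(r',q')$. It fixes every point with $r=0$. Hence $\partial_qr'$, $\partial_\xi r'$, $\partial_qq'-I$ and $\partial_\xi q'$ are $O(|r|)$ on $\cC\times\cX^L$. Since $\Phi=\frac12|r|^2$ for small $r$, \eqref{eq:step} gives $\|\partial_rr'\|\le1-c_0\kappa/4+O(|r|)$.

Let $x_k$, $y_k$, $d_k$ be the suprema, over $x\in H_R$ and $d\in\cR$, of $|\nabla r_k(x)d|$, $|\nabla q_k(x)d|$ and $|\nabla(q_{k+1}-q_k)(x)d|$ respectively. Differentiate \eqref{eq:recursion} and use $\|\xi_{(k)}\|_*\le C$. For $k\ge R$ we find $y_{k+1}\le y_k+d_k$ and
\[
x_{k+1}\le(1-c_0\kappa/4)\,x_k+Ca_k(1+x_k+y_k),\qquad d_k\le Cx_k+Ca_k(1+x_k+y_k).
\]
For a large constant $C'$, the sequence $Z_k=1+y_k+C'x_k$ therefore satisfies $Z_{k+1}\le(1+C''a_k)Z_k-x_k$. So $(Z_k)$ is bounded, $\sum x_k<\infty$, and $\sum d_k<\infty$. For $t\le1$, $x,\,x+I_tu\in H_R$ and any $k$,
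\[
|q(x+I_tu)-q(x)|\le\Bigl(tM\|B\|\,\|\nabla q_k\|_\infty+\sum_{k'\ge k}d_{k'}\Bigr)\|u\|_\infty .
\]
Choosing $k$ large and then $t$ small proves the claim.
\end{proof}

\subsection{The local result for $N$ players}

Let $a(q)$ be the matrix obtained from $q$ by setting its diagonal to zero. Its entries are the externalities. We call $q$ \emph{regular} if $a(q)$ is invertible and each $h_j$ is smooth near $q_{jj}$ with $h_j''(q_{jj})<0$. The second condition holds if $c_j$ is smooth and $\hat u_j(q)$ is interior to $U_j$. Regular matrices form an open set.

\begin{theorem}\label{thm:N}
Assume Hypotheses \ref{hyp:data} and \ref{hyp:read}. Let $\cM$ be an open set of regular matrices and let $\cK\subset\cM$ be compact. There is $\eps_*>0$, depending only on $\cK$, $\cM$ and the $h_j$, with the following property. Every test profile with $q(H)\subset\cK$ and $\|\rho-F(q)\|_\infty\le\eps_*$ is a uniform limit of strong solutions whose $B$-gradients take values in $\cM$.
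\end{theorem}

\begin{proof}
Take $S=I$, $\Lambda=\frac12|r|^2$ and $\bar\Phi=\bar\Gamma=1$. Let $\Gamma=2-2\chi$, where $\chi\in C_c^\infty(\cM;[0,1])$ equals $1$ on $\cK$. If $a_j$ is the $j$-th column of $a(q)$, then
\[
\Phi_\rho=r,\qquad\Phi_{q_j}=-\hat u_jr-h_j''(q_{jj})\la a_j,r\ra e_j .
\]
Use the triples $(j,0,1)$ and the matrices $\Omega_j=a_je_j^T-e_ja_j^T$, for $j=1,\dots,N$. Since $\Omega_je_j=a_j$, formula \eqref{eq:bracket} gives
\[
d\Phi\cdot V\le-\tfrac14\sum_j|h_j''(q_{jj})|\,\la a_j,r\ra^2\le-c_0\Phi\qquad\text{on }\cC\times\cX^N,
\]
because $a(q)$ is invertible and $\cC$ is compact. The second condition in \eqref{eq:descent} follows from $|V|\le C\sqrt\Phi$. So Proposition \ref{prop:iteration} applies if $\eps_*$ is small.
\end{proof}

\subsection{The global result for two players}

\begin{hypothesis}\label{hyp:quad}
$N=2$, $U_1=U_2=\R$ and $c_i(u)=u^2/2$.
\end{hypothesis}

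In this case $\hat u_j=-q_{jj}$, $F_1=-\frac12q_{11}^2-q_{12}q_{22}$ and $F_2=-\frac12q_{22}^2-q_{21}q_{11}$.

\begin{definition}
A test profile has \emph{mutual externalities} if $\inf_H|q_{12}|>0$ and $\inf_H|q_{21}|>0$. It is \emph{feasible} if for every $x\in H$ there is $u\in\R^2$ with
\begin{equation}\label{eq:feasible}
\cH_i(q(x);u)\le\rho_i(x),\qquad i=1,2 .
\end{equation}
\end{definition}

Feasibility involves no incentive constraint. It plays the role of shortness in the Nash--Kuiper theorem.

\begin{theorem}\label{thm:two}
Assume Hypotheses \ref{hyp:data}, \ref{hyp:read} and \ref{hyp:quad}. Every feasible test profile with mutual externalities is a uniform limit of strong solutions.
\end{theorem}

\begin{proof}
\emph{Step 1: normalization.} Replacing $b_j$ by $-b_j$ changes neither the system nor the hypotheses. So we may assume that $q$ takes values in $\cM=\{q_{12}>0,\ q_{21}>0\}$. Put
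\[
s_1=(q_{12}^2q_{21})^{1/3},\qquad s_2=(q_{12}q_{21}^2)^{1/3},\qquad S=\operatorname{diag}(s_1^2,s_2^2),\qquad
\Gamma=\sum_j\log\frac{1+\hat u_j^2+s_j^2}{s_j}.
\]
Then $q_{12}s_2=s_1^2$ and $q_{21}s_1=s_2^2$. All sublevel sets of $\Gamma$ are compact, and $\Gamma(q(x))$ is bounded on $H$. For $u_j=\hat u_j-s_j\tau_j$ we have
\[
S^{-1}\bigl(\cH(q;u)-F(q)\bigr)=\bigl(\tfrac12\tau_1^2-\tau_2,\ \tfrac12\tau_2^2-\tau_1\bigr).
\]
Minimizing weighted sums of the two components over $\tau$, we see that feasibility places $r(x)$ in the closed convex set
\begin{equation}\label{eq:P}
\mathcal P=\Bigl\{r\in\R^2:\ r_1+tr_2\ge-\frac{t^2}2-\frac1{2t}\ \text{ for all }t>0\Bigr\}.
\end{equation}
This set is stable under increasing either coordinate, and contains $(-\frac12,-\frac12)$.

Add a small positive constant to both components of $\rho$. This changes $v$ by a small constant and leaves $q$ unchanged. As $q$ is bounded, we may therefore assume that $r(x)\in\mathcal P'=\mathcal P+(\eps,\eps)$ for all $x$, for some $\eps\in(0,\frac14)$. Note that $\mathcal P'\supset[-\frac14,\infty)^2$.

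\emph{Step 2: the Lyapunov function.} Let $\chi$ be a mollification of $(\operatorname{dist}(\cdot,\mathcal P')-\eps/3)_+$ with radius $\eps/3$. It is smooth, convex and nonnegative. It vanishes on $\mathcal P'$, and is at least $\eps/3$ at distance $\ge\eps$ from $\mathcal P'$. Fix $\bar\Phi>\sup_H\frac12|r(x)|^2$ and set
\[
\Lambda(r)=\tfrac12|r|^2+4\bar\Phi\,\eps^{-1}\chi(r).
\]
Then $\Lambda$ is strongly convex and $0$ is its only critical point. On $\{\Lambda\le\bar\Phi\}$ the distance from $\mathcal P'$ is less than $\eps$, so all the inequalities in \eqref{eq:P} are strict there.

Write $\Lambda_i=\partial_i\Lambda$, $k_1=\frac23r_1\Lambda_1+\frac43r_2\Lambda_2$ and $k_2=\frac43r_1\Lambda_1+\frac23r_2\Lambda_2$. Differentiating $r_i=(\rho_i-F_i)/s_i^2$ gives
\begin{equation}\label{eq:gradients}
S\Phi_\rho=\binom{\Lambda_1}{\Lambda_2},\qquad
S(\Phi_{q_1}+\hat u_1\Phi_\rho)=s_1\binom{\Lambda_2}{-k_1},\qquad
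S(\Phi_{q_2}+\hat u_2\Phi_\rho)=s_2\binom{-k_2}{\Lambda_1}.
\end{equation}
Let $O_1=-O_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then $\la\Phi_\rho,s_j^{-1}SO_jS\,\Phi_{q_j}\ra=\Delta_j(r)$, where
\[
\Delta_1=\Lambda_2^2+\Lambda_1k_1,\qquad\Delta_2=\Lambda_1^2+\Lambda_2k_2 .
\]

\emph{Step 3: $\Delta_1$ and $\Delta_2$ have no common zero in $\{0<\Lambda\le\bar\Phi\}$.} At such a zero, the vanishing of one of $\Lambda_1,\Lambda_2$ would force that of the other. So both are nonzero. Let $t=\Lambda_2/\Lambda_1$. Solving the two equations for $r_1,r_2$ gives
\[
r_1=\frac{t^2}2-\frac1t,\qquad r_2=\frac1{2t^2}-t .
\]
If $t>0$, equality holds in \eqref{eq:P}, which was excluded in Step 2. If $t<0$, then $r_1,r_2>0$. In that quadrant $\nabla\Lambda=r$, so $t>0$, a contradiction.

\emph{Step 4: the descent.} Near $0$ we have $\Delta_1=r_2^2+O(|r|^3)$ and $\Delta_2=r_1^2+O(|r|^3)$. Let $\chi_0:\R^2\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in a sufficiently small ball. Put $\nu_j=\chi_0+(1-\chi_0)\Delta_j$. By Step 3 there is $c_0>0$ such that
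\begin{equation}\label{eq:coercive}
\vartheta_1\nu_1\Delta_1+\vartheta_2\nu_2\Delta_2\ge c_0\Lambda\quad\text{on }\{\Lambda\le\bar\Phi\},\quad\text{for all }\vartheta_1,\vartheta_2\in[\tfrac14,10].
\end{equation}
Let $\bar\Gamma$ be arbitrary for the moment. For each $j$, cover $\{\Gamma\le\bar\Gamma\}$ by finitely many open sets of the form
\[
\{q\in\cM:\ |z_l-\hat u_j|<s_j<\sigma_l<2s_j\},
\]
and choose a subordinate smooth partition of unity $(\pi_l)$. For these indices put $j_l=j$ and $\Omega_l=\pi_l\,\nu_j\,s_j^{-1}SO_jS$. Then \eqref{eq:bracket} and \eqref{eq:coercive} give $d\Phi\cdot V\le-c_0\Phi$ on $\cC\times\cX^L$.

In the following estimates on $\cC$, the constants do not depend on $\bar\Gamma$ or on the covering. By \eqref{eq:gradients},
\[
|S^{-1}\alpha_l|+|S^{-1}\beta_l|\le C\pi_l|r| .
\]
Hence the $q_{ij}$-component of $V$ is at most $C|r|s_i^2/s_j$ in absolute value. This bound equals $C|r|s_j$ if $i=j$, and $C|r|q_{ij}$ if $i\ne j$. It follows that $|d\hat u_j\cdot V|+|ds_j\cdot V|\le C|r|s_j$, and so $|d\Gamma\cdot V|\le C_0\sqrt\Phi$.

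Since $c_0$ and $C_0$ do not depend on $\bar\Gamma$, we can now choose $\bar\Gamma>\sup_H\Psi(\zeta(x))$ and apply Proposition \ref{prop:iteration}.
\end{proof}

\section{Verification and Synthesis of Equilibria}\label{sec:verification}

\subsection{The verification theorem}

\begin{theorem}\label{thm:verification}
Assume Hypothesis \ref{hyp:data}. If $v$ is a strong solution, then $\varphi=\hat u(\nabla^Bv)$ is a Markov perfect equilibrium with value $v$.
\end{theorem}

\begin{proof}
Let $q=\nabla^Bv$. The feedbacks $\varphi_j$ are admissible because $h_j'$ is Lipschitz. Write \eqref{eq:dynkin} with $T=\infty$ for the test profiles of Definition \ref{def:strong}, and pass to the limit by dominated convergence. For every admissible control we obtain the fundamental identity
\[
J_i(x;u)=v_i(x)+\E\int_0^\infty e^{-\lambda t}\bigl[\cH_i(q(X);u)-F_i(q(X))\bigr]dt .
\]
If $u_j=\varphi_j(X)$ for all $j\ne i$, the bracket equals $c_i(u_i)+q_{ii}u_i-h_i(q_{ii})$. This is nonnegative, and it vanishes when $u_i=\varphi_i(X)$.
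\end{proof}

\subsection{The folk theorem}

The following is our main result.

\begin{theorem}\label{thm:folk}
Assume Hypotheses \ref{hyp:data}, \ref{hyp:read} and \ref{hyp:quad}, and let $\lambda>0$. For a test profile $v$ with mutual externalities, the following are equivalent.
\begin{itemize}
\item[(a)] $v$ is feasible.
\item[(b)] $v$ is a uniform limit on $H$ of strong solutions of \eqref{eq:intro}.
\item[(c)] $v$ is a uniform limit on $H$ of values of Markov perfect equilibria.
\item[(d)] $v$ is a uniform limit on $H$ of values of arbitrary profiles of admissible feedbacks.
\end{itemize}
\end{theorem}

\begin{proof}
Theorems \ref{thm:two} and \ref{thm:verification} give (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial.

Suppose that \eqref{eq:feasible} fails at some $x_0$. The set $\{\cH(q(x_0);u):u\in\R^2\}+[0,\infty)^2$ is convex. It is closed because $\cH_1+\cH_2$ is coercive in $u$. So there is $\mu\in[0,\infty)^2$ with $\inf_u\mu\cdot(\cH(q(x_0);u)-\rho(x_0))>0$. Both components of $\mu$ are positive, since each $\cH_i$ is unbounded below in the action of the other player. As $\rho$ and $q$ are Lipschitz, there are $\delta,C>0$ such that
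\[
\mu\cdot\bigl(\cH(q(x);u)-\rho(x)\bigr)\ge\delta(1+|u|^2)-C|x-x_0|^2\qquad\text{for all }x,u .
\]
Start the state at $x_0$. For $t\le T$ we have $\E|X(t)-x_0|^2\le o(1)+C'T\,\E\int_0^T|u|^2$ as $T\to0$, uniformly in the control. Fix $T$ small. Then \eqref{eq:dynkin} gives, for every admissible control,
\[
\sum_i\mu_i\Bigl(\E\int_0^Te^{-\lambda t}[\ell_i(X)+c_i(u_i)]\,dt+e^{-\lambda T}\E\,v_i(X(T))-v_i(x_0)\Bigr)\ge\frac{\delta T}4 .
\]
Let $u$ be generated by a feedback profile with value $v'$. By the Markov property, the left side vanishes when $v$ is replaced by $v'$. Hence $2|\mu|\,\|v-v'\|_\infty\ge\delta T/4$, and (d) fails.
\end{proof}

\begin{corollary}\label{cor:folk}
Assume Hypotheses \ref{hyp:data} and \ref{hyp:read}, and let $\lambda>0$.
\begin{itemize}
\item[(i)] Assume Hypothesis \ref{hyp:quad}. If $R_\lambda\ell$ has mutual externalities, then $R_\lambda\ell+y$ is a uniform limit of equilibrium values for every $y\in[0,\infty)^2$. In particular there are infinitely many Markov perfect equilibria.
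\end{itemize}
Suppose now that the $\ell_i$ are linear, and put $q_{ij}=\ell_i((\lambda-A)^{-1}b_j)$.
\begin{itemize}
\item[(ii)] Assume Hypothesis \ref{hyp:quad} and $q_{12}q_{21}\ne0$. For every $x$ and every admissible control $u$, the vector $J(x;u)$ is a limit of costs at $x$ of Markov perfect equilibria. This includes all Pareto efficient cost vectors.
\item[(iii)] Let $N\ge2$ and let $q$ be regular. For all $y$ in a neighbourhood of $F(q)/\lambda$ in $\R^N$, the map $R_\lambda\ell+y$ is a uniform limit of strong solutions, hence of equilibrium values.
\end{itemize}
\end{corollary}

\begin{proof}
The map $R_\lambda\ell+y$ is the test profile with $\rho=\lambda y$. For (i), take $u=0$ in \eqref{eq:feasible}. For (ii), let $y=J(x;u)-R_\lambda\ell(x)$. By \eqref{eq:dynkin} and Jensen's inequality, componentwise,
\[
\lambda y=\E\int_0^\infty\lambda e^{-\lambda t}\cH(q;u(t))\,dt\ge\cH(q;\bar u),\qquad\bar u=\E\int_0^\infty\lambda e^{-\lambda t}u(t)\,dt .
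\]
So $R_\lambda\ell+y$ is feasible. Part (iii) follows from Theorem \ref{thm:N} with $\cK=\{q\}$ and Theorem \ref{thm:verification}.
\end{proof}

\begin{remark}
No individual rationality constraint appears in Theorem \ref{thm:folk}. With unconstrained actions and nonzero externalities, the minmax costs of the static game $\cH(q;\cdot)$ are infinite. For bounded action sets, or for $N\ge3$, we prove only the local statement of Theorem \ref{thm:N}.
\end{remark}

\section{The Threshold for Uniqueness}\label{sec:threshold}

We first record what the contraction argument of \cite[Theorem 4.6]{BG} gives for systems.

\begin{proposition}\label{prop:contraction}
Assume Hypothesis \ref{hyp:data} with bounded $U_i$. Suppose that $e^{tA}B$ takes values in the range of $Q_t^{1/2}$, and that $\|Q_t^{-1/2}e^{tA}B\|\le C(t^{-\gamma}\vee1)$ for some $\gamma\in(0,1)$ and all $t>0$. Then for all large $\lambda$ there is exactly one mild solution.
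\end{proposition}

\begin{proof}
The Cameron--Martin formula gives \eqref{eq:smoothing}. So, for $\lambda\ge1$, $\nabla^BR_\lambda$ acts on $C_b(H)$ with norm at most $C\lambda^{\gamma-1}$. Mild solutions correspond to bounded continuous fixed points of $q\mapsto\nabla^BR_\lambda[\ell+F(q)]$. We have $\|\nabla^BR_\lambda\ell\|_\infty\le C/\lambda$ and $|F(q)|\le C(1+|q|)$, and $F$ is locally Lipschitz. For large $\lambda$, every fixed point therefore lies in the unit ball, and the map is a contraction of that ball.
\end{proof}

For diagonal systems the threshold can be located more precisely.

\begin{hypothesis}\label{hyp:diag}
$\Xi=H$, and there is an orthonormal basis $(\eta_n)$ of $H$ with $A\eta_n=-\mu_n\eta_n$ and $G\eta_n=g_n\eta_n$. Moreover $\inf_n\mu_n>0$, $g_n>0$, and $\sup_ng_n^{-1}e^{-t\mu_n}<\infty$ for every $t>0$.
\end{hypothesis}

Then $P_t$ is strong Feller. It has a Gaussian invariant measure $\pi$ with full support and variances $g_n^2/(2\mu_n)$; see \cite{DPZ}. A constant control $u$ translates $\pi$ by $(-A)^{-1}Bu$. Put
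\[
\Sigma_j=\sum_n\frac{\la b_j,\eta_n\ra^2}{g_n^2\mu_n}.
\]
By the Cameron--Martin theorem, changing the constant action of player $j$ gives an equivalent invariant measure if $\Sigma_j<\infty$, and a singular one if $\Sigma_j=\infty$.

\begin{theorem}\label{thm:dichotomy}
Assume Hypotheses \ref{hyp:data} and \ref{hyp:diag}.
\begin{itemize}
\item[(i)] Let $\Sigma_j<\infty$ for all $j$. For every $K>0$ there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, at most one mild solution satisfies $\|\nabla^Bv\|_\infty\le K$.
\item[(ii)] Let $\Sigma_j=\infty$ for all $j$, and suppose that for each $n$ at most one of the numbers $\la b_j,\eta_n\ra$ is nonzero. Then Hypothesis \ref{hyp:read} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $k\in H$ use the Cameron--Martin coordinates $k_n=\sqrt{2\mu_n}\,\la k,\eta_n\ra/g_n$. Fix $j$ and let $d=(-A)^{-1}b_j$, so that $\sum d_n^2=2\Sigma_j$. Suppose that $\phi\in C_b(H)$, $w=R_\lambda\phi$, and $p=\nabla_jw$ exists and belongs to $C_b(H)$. We claim that
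\begin{equation}\label{eq:L2}
\|p\|_{L^2(\pi)}^2\le\Bigl(\sum_nd_n^2\frac{\mu_n}{\lambda+\mu_n}\Bigr)\|\phi\|_{L^2(\pi)}^2 .
\end{equation}

Write $\tilde\phi(k)=\int\phi(x+k)\,\pi(dx)$, and similarly for $w$ and $p$. Invariance of $\pi$ gives $\tilde w(k)=\int_0^\infty e^{-\lambda t}\tilde\phi(e^{tA}k)\,dt$. Thus $\tilde w$ has the continuous derivative $\lambda\tilde w-\tilde\phi$ along the flow $e^{tA}$, and the continuous derivative $\tilde p$ along $b_j$. Fix $u\in\R$, and alternate the flow $e^{\tau A}$ with the translation by $\tau ub_j$. As $\tau\to0$, the resulting paths converge locally uniformly to $k(t)=e^{tA}k+u(I-e^{tA})d$. Summing the increments of $\tilde w$ along these paths shows that $\frac{d}{dt}\tilde w(k(t))=(\lambda\tilde w-\tilde\phi+u\tilde p)(k(t))$. Hence
\[
\tilde w(k)=\int_0^\infty e^{-\lambda t}(\tilde\phi-u\tilde p)(k(t))\,dt .
\]
This is a form of the generalized Dynkin formula of \cite{FG}. The function $\tilde\phi$ has a bounded derivative in Cameron--Martin directions. Subtract the identity with $u=0$, divide by $u$, and let $u\to0$. We get
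\[
\int_0^\infty e^{-\lambda t}\tilde p(e^{tA}k)\,dt=\int_0^\infty e^{-\lambda t}D\tilde\phi(e^{tA}k)\bigl[(I-e^{tA})d\bigr]\,dt .
\]
On the Cameron--Martin space, $\tilde\phi(k)=\sum_\alpha\phi_\alpha k^\alpha/\sqrt{\alpha!}$, where $\phi_\alpha$ are the coefficients of $\phi$ in the Hermite basis of $L^2(\pi)$. The same holds for $p$. Let $\mu_\alpha=\sum_n\alpha_n\mu_n$, and let $1_n$ be the $n$-th unit multi-index. Comparing the coefficients of $k^\alpha$, for finitely supported $k$, gives
\[
p_\alpha=\sum_nd_n\sqrt{\alpha_n+1}\,\frac{\mu_n}{\lambda+\mu_\alpha+\mu_n}\,\phi_{\alpha+1_n}.
\]
By the Cauchy--Schwarz inequality,
\[
p_\alpha^2\le\Bigl(\sum_nd_n^2\frac{\mu_n}{\lambda+\mu_n}\Bigr)\sum_n\frac{(\alpha_n+1)\mu_n}{\lambda+\mu_{\alpha+1_n}}\,\phi_{\alpha+1_n}^2 .
\]
When the last sum is added over $\alpha$, each $\phi_\beta^2$ receives the total weight $\mu_\beta/(\lambda+\mu_\beta)\le1$. This proves \eqref{eq:L2}.

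Let $v,v'$ be two mild solutions with $B$-gradients bounded by $K$. Then $w=v-v'=R_\lambda\phi$, where $\phi=F(\nabla^Bv)-F(\nabla^Bv')$ satisfies $|\phi|\le C_K|\nabla^Bw|$. The constant in \eqref{eq:L2} tends to $0$ as $\lambda\to\infty$. So for large $\lambda$ we have $\phi=0$ $\pi$-almost everywhere. By continuity $\phi=0$ everywhere, and $w=0$.

(ii) Let $\Sigma_{j,n}$ be the $n$-th partial sum of $\Sigma_j$, and set $\psi^{j,n}=\Sigma_{j,n}^{-1}\sum_{k\le n}g_k^{-2}\la b_j,\eta_k\ra\eta_k$. Then $B^*\psi_t^{j,n}=m^{j,n}(t)e_j$ with $m^{j,n}\ge0$ and $\int_0^\infty m^{j,n}=1$. Moreover
\[
\int_0^\infty|G^*\psi_t^{j,n}|^2dt=\frac1{2\Sigma_{j,n}},\qquad|\psi_t^{j,n}|\le\frac{|b_j|}{\Sigma_{j,n}}\sup_kg_k^{-2}e^{-t\mu_k}.
\]
Both quantities tend to $0$. So does $\int_1^\infty m^{j,n}\le|b_j|\,|\psi_1^{j,n}|/\inf_k\mu_k$.
\end{proof}

\section{Example 1: Boundary Control Games for the Stochastic Heat Equation}\label{sec:heat}

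In the examples $H$ is the dual of a space of test functions. We describe the functionals $\psi^{j,n}$ by test functions, paired with the state through $L^2$.

\subsection{Dirichlet control}

Let $\cO\subset\R^d$ be a bounded connected smooth domain, and let $\chi_1,\dots,\chi_N\in C^\infty(\partial\cO)$ be linearly independent. Consider
\begin{equation}\label{eq:dirichlet}
dy=\Delta y\,dt+G\,dW\ \text{ in }\cO,\qquad y=\sum_ju_j\chi_j\ \text{ on }\partial\cO,
\end{equation}
where $G$ is any bounded operator on $L^2(\cO)$. The choice $G=I$ gives space-time white noise. Let $A$ be the Dirichlet Laplacian and $D$ the harmonic extension. Take $H=D((-A)^s)'$ with $s>\max(\frac34,\frac d4)$, and $b_j=-AD\chi_j$, as in \cite[Section 7]{BG}. Parts (i) and (ii) of Hypothesis \ref{hyp:data} then hold.

\begin{proposition}\label{prop:dirichlet}
Equation \eqref{eq:dirichlet} satisfies Hypothesis \ref{hyp:read}.
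\end{proposition}

\begin{proof}
We use the heat content expansion of \cite{vdBG}: for $f\in C^\infty(\overline\cO)$, as $t\to0$,
\[
\la e^{tA}f,f\ra_{L^2}=\int_\cO f^2-2\sqrt{t/\pi}\int_{\partial\cO}f^2+O(t).
\]
Let $\mathsf G$ be the Gram matrix of the $\chi_j$ in $L^2(\partial\cO)$, and let $\mathsf K(t)=B^*e^{tA}B$. For $k\in\R^N$ and $f=D\sum_jk_j\chi_j$, the second derivative of the left side is $k\cdot\mathsf K(t)k$. The left side is completely monotone, so by the monotone density theorem its leading asymptotics can be differentiated twice. After polarization,
\begin{equation}\label{eq:K}
\mathsf K(t)=\frac{t^{-3/2}}{2\sqrt\pi}\,\bigl(\mathsf G+o(1)\bigr)\qquad\text{as }t\to0 .
\end{equation}
With $\tau=1/n$, set
\[
\psi^{j,n}=\sqrt{\pi\tau}\,e^{\tau A}B\mathsf G^{-1}e_j,\qquad m^{j,n}(t)=\tfrac12\sqrt\tau\,(t+\tau)^{-3/2}.
\]
The $m^{j,n}$ are probability densities on $(0,\infty)$ which concentrate at $0$. Since $B^*\psi_t^{j,n}=\sqrt{\pi\tau}\,\mathsf K(t+\tau)\mathsf G^{-1}e_j$, condition (i) follows from \eqref{eq:K}. The integral in (ii) is at most $C\tau\int_0^1(t+\tau)^{-3/2}dt=O(\sqrt\tau)$. Condition (iii) follows from the factor $\sqrt\tau$ and the smoothing of $e^{tA}$.
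\end{proof}

Thus the results of Sections \ref{sec:solution} and \ref{sec:verification} apply to \eqref{eq:dirichlet}. For a concrete case, assume Hypothesis \ref{hyp:quad} and $\chi_j\ge0$. Let $\ell_i(y)=\bar\ell_i(\la y,p_i\ra)$, where $p_i\in C_c^\infty(\cO)$ is nonnegative and nonzero. Suppose that $\bar\ell_i$ has bounded derivatives of every order $\ge1$ and $\bar\ell_i'\ge\delta>0$. By \eqref{eq:q} and the maximum principle,
\[
\nabla_jR_\lambda\ell_i\ge\delta\,\la(\lambda-A)^{-1}b_j,p_i\ra>0 .
\]
By Corollary \ref{cor:folk}(i), this game has infinitely many Markov perfect equilibria for every $\lambda>0$ and every $G$. No convexity of $\bar\ell_i$ is needed.

\begin{remark}
Proposition 7.6 of \cite{BG} asserts lifted smoothing with $\gamma<1$ for \eqref{eq:dirichlet}. The lifting is $\Upsilon x=Pe^{\cdot A}x$, with $P$ a finite rank projection. The proof interchanges $P$ and $e^{tA}$, which is legitimate for spectral projections. In that case lifted functions depend on finitely many modes, whereas our correctors use arbitrarily high ones, so there is no conflict.

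The assertion fails when $\Upsilon$ is injective. This happens on an interval if $P$ projects on a vector with no vanishing Fourier coefficient. An injective $\Upsilon$ preserves Cameron--Martin norms, so the lifted rate equals $\|Q_t^{-1/2}e^{tA}B\|$. By \eqref{eq:K} and $\|Q_t\|_{\mathcal L(L^2)}\le Ct$, this is at least $ct^{-5/4}$ for small $t$.
\end{remark}

\subsection{Neumann control and the exponent $\gamma=1$}

Two players control the fluxes at the ends of a rod:
\[
dy=(\partial_\xi^2y-y)\,dt+(-A)^{-\beta}dW\ \text{ in }(0,1),\qquad-\partial_\xi y(t,0)=u_1,\qquad\partial_\xi y(t,1)=u_2 .
\]
Here $\beta\ge0$, $A=\partial_\xi^2-1$ with Neumann conditions, $H=D(A)'$ and $B^*\psi=(\psi(0),\psi(1))$. The eigenvalues of $-A$ are $\mu_k=1+\pi^2k^2$. As $t\to0$,
\[
|Q_t^{-1/2}e^{tA}b_j|^2\asymp\sum_k\frac{\mu_k^{1+2\beta}}{e^{2t\mu_k}-1}\asymp t^{-2\gamma},\qquad\gamma=\tfrac34+\beta .
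\]
Take $U_i=[-1,1]$, $c_i(u)=u^2/2$ and $\ell_1(y)=\ell_2(y)=\int_0^1y$.

\begin{proposition}\label{prop:neumann}
If $\gamma<1$, the HJB system of this game has exactly one mild solution for large $\lambda$. If $\gamma\ge1$, it has infinitely many strong solutions for every $\lambda>0$.
\end{proposition}

\begin{proof}
The first claim is Proposition \ref{prop:contraction}. Let $\beta\ge\frac14$ and set
\[
\psi^{1,n}=Z_n^{-1}\sum_{k=1}^n\mu_k^{1/2}\cos(\pi k\xi),\qquad Z_n=\sum_{k=1}^n\mu_k^{-1/2}\to\infty .
\]
Then $m^{1,n}(t)=\psi_t^{1,n}(0)$ is a probability density on $(0,\infty)$, whose mass outside $(0,1)$ is $O(1/Z_n)$. The value $\psi_t^{1,n}(1)$ is an alternating sum of a unimodal sequence, so $|\psi_t^{1,n}(1)|\le Ct^{-1/2}/Z_n$. The noise integral is at most $Z_n^{-2}\sum_{k=1}^n\mu_k^{-2\beta}\le1/Z_n$. For fixed $t>0$, $\psi_t^{1,n}=O(1/Z_n)$ in $D(A)$. Player 2 is treated by reflection. So Hypothesis \ref{hyp:read} holds. Finally, the matrix with all entries $q_{ij}=1/(1+\lambda)$ is regular, and Corollary \ref{cor:folk}(iii) applies.
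\end{proof}

\section{Example 2: Age Structure and Delay in the Control}\label{sec:age}

Suppose that each player invests in the newest vintage of a capital stock. With $y=(y_1,\dots,y_N)$ and $\mu\ge0$,
\begin{equation}\label{eq:age}
dy=(-\partial_ay-\mu y)\,dt+G\,dW\ \text{ for }a\in(0,\bar a),\qquad y(t,0)=u(t),
\end{equation}
where $G$ is any bounded operator on $L^2(0,\bar a;\R^N)$. Consider also the delay equation in $\R^d$
\begin{equation}\label{eq:delay}
dy=\bigl(A_0y+B_0u(t)+B_1u(t-\bar a)\bigr)dt+G_0\,dW,
\end{equation}
where $A_0$ is a stable matrix. Its state is $(y(t),u(t-\cdot))\in\R^d\times L^2(0,\bar a;\R^N)$. In both cases take $H=D(A^*)'$. The semigroup is bounded, and $B$ is bounded into $H$ because $B^*$ involves only the trace at $a=0$ and a bounded term. The embedding of the original state space into $H$ is Hilbert--Schmidt.

\begin{proposition}
Equations \eqref{eq:age} and \eqref{eq:delay} satisfy Hypothesis \ref{hyp:read}.
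\end{proposition}

\begin{proof}
Let $\chi\in C_c^\infty(1,2)$ be a probability density, and put $m_n(a)=\frac1{na}\chi\bigl(-\frac{\log a}n\bigr)$. This is a smooth probability density supported in $(e^{-2n},e^{-n})$. For \eqref{eq:age}, take $\psi^{j,n}=m_ne_j$ with $n$ large. Then $\psi_t^{j,n}=e^{-\mu t}m_n(\cdot+t)e_j$, which vanishes for $t\ge e^{-n}$. Moreover $B^*\psi_t^{j,n}=e^{-\mu t}m_n(t)e_j$, and
\[
\int_0^1|G^*\psi_t^{j,n}|^2dt\le\|G\|^2\int_0^\infty a\,m_n(a)^2\,da=\frac{\|G\|^2}n\int\chi^2\to0 .
\]
For \eqref{eq:delay}, take $\psi^{j,n}=(0,m_ne_j)$. The same formulas hold with $\mu=0$, and now $G^*\psi_t^{j,n}=0$.
\end{proof}

Hence Theorems \ref{thm:N} and \ref{thm:folk} and Corollary \ref{cor:folk} apply to both models, under their respective assumptions on the costs.

\end{document}
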